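# ON THE LEAST POSSIBLE PROBABILITY OF UNDERSMOOTHING FOR ORDERED SMOOTHERS IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

The bandwidth which minimizes Mallows' criterion is sometimes far too small. We ask how much any selector can reduce the probability of this error while keeping an oracle inequality for all regression functions. The noise is Gaussian with known variance, and the smoothers have weights in $[0,1]$ which decrease with the frequency and with the bandwidth. Suppose that, with probability at least $\alpha\ge\frac12$, the risk at the selected bandwidth exceeds that of any given smoother with $d$ degrees of freedom by at most $\sigma^2\rho(d)$. We show that, for every sample size and every regression function, the distribution function of the selector is at least the smaller of $\alpha$ and the distribution function of one explicit rule. This rule takes the largest bandwidth whose Mallows score is within a stated tolerance of every other score. It obeys the same restriction on oversmoothing, with $\rho$ increased by a term of order $\{(d+\rho)\log(d+\rho)\}^{1/2}$. For kernels with a nonnegative, decreasing, integrable transfer function, it follows that no uniformly asymptotically optimal selector improves the exponential rate of the lower tail of Mallows' bandwidth. An example shows that the upper tail admits no such uniformly best rule.

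*AMS subject classifications.* Primary 62G08; secondary 62G20, 60E15.

*Key words and phrases.* Bandwidth selection, Mallows' criterion, ordered smoother, oracle inequality, stochastic order.

## 1. Introduction.

Suppose that we observe

$$Y(t)=m(x_t)+\varepsilon(t),\qquad t=0,\ldots,T-1,$$

where the $\varepsilon(t)$ are independent $N(0,\sigma^2)$ variables and $\sigma^2$ is known. We consider estimates $\hat m_\beta$ which multiply the $j$th coefficient of the data, in a fixed orthonormal basis, by a weight $W_j(\beta)\in[0,1]$. The weights are nonincreasing in $j$ and in the bandwidth $\beta$, which ranges over a finite set $B$ of any size. Smoothing splines, ridge regression, nested least squares fits and Gaussian kernel filters on a circular design have this form. They are ordered smoothers in the sense of Kneip (1994).

Let $d(\beta)=\sum_jW_j(\beta)$ be the degrees of freedom. The risk and Mallows' criterion are

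$$R(\beta)=E\sum_t\{m(x_t)-\hat m_\beta(x_t)\}^2,\qquad \hat R(\beta)=\mathrm{RSS}(\beta)-T\sigma^2+2\sigma^2d(\beta),$$

where RSS is the residual sum of squares. We write $\hat\beta$ for the largest minimizer of $\hat R$.

For kernel estimates and smooth $m$, Rice (1984) proved that $\hat\beta$ is asymptotically normal. Chiu (1990a) obtained a better fit from a weighted sum of exponential variables, whose effective number grows only like $T^{1/5}$. His simulations gave more small bandwidths than even this skewed law predicts. The lower tail of $\hat\beta$ and of related estimates was studied further by Wahba and Wang (1995) and Efron (2001). Several remedies have been proposed [Chiu (1990b, 1991), Kou and Efron (2002)].

On the other hand, $\hat\beta$ satisfies an oracle inequality with no condition on $m$ [Kneip (1994); see Bellec and Yang (2019) for a sharper inequality for averages of smoothers]. A selector can always avoid small bandwidths by giving up this protection. The question is how much of the lower tail can be removed without doing so.

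The lower bounds known to us address other questions. Those of Hall and Marron (1991) and Fan and Marron (1992) concern the typical error of a bandwidth estimate, in the worst case over a class of smooth densities. Finesso, Liu and Narayan (1996) found optimal error exponents for consistent estimates of a true finite order. Yang (2005) showed that consistent model selection is incompatible with the minimax rate.

Our answer, for the Gaussian model and the smoothers above, is an inequality between distribution functions. It holds for every $T$ and every $m$, however far into the tail one goes. The extremal rule depends on the data only through $\hat R$, and the same rule serves for all $m$ and all thresholds. It needs a slightly larger remainder in its oracle inequality than the selectors with which it is compared.

The reason is that $\hat R$ favors a small bandwidth when certain nonnegative quadratic forms in the data are large. Tilting a Gaussian law toward such an event only increases its variances. The tilted law is therefore that of a random signal observed in the original noise, and a selector with an oracle inequality must respond to that signal.

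## 2. Finite sample distribution.

The functions $\rho$ and $s$ below are nonnegative and nondecreasing on $\{0,1,\ldots\}$. A noninteger argument is rounded up. A selector is any function of the data, possibly randomized, with values in $B$.

We say that a selector $\tilde\beta$ has *allowance $\rho$ at level $\alpha$* if, for every $m$ and every $\gamma\in B$,

$$P\{\tilde\beta\le\gamma\ \text{ or }\ R(\tilde\beta)\le R(\gamma)+\sigma^2\rho(d(\gamma))\}\ge\alpha.\tag{2.1}$$

This restricts only oversmoothing. It holds, in particular, if for every $m$ the oracle inequality $R(\tilde\beta)\le\min_\gamma\{R(\gamma)+\sigma^2\rho(d(\gamma))\}$ has probability at least $\alpha$.

The *rule with tolerance $s$* is

$$\hat\beta_s=\max\Big\{\beta\in B:\ \hat R(\beta)\le\min_{\gamma\in B}\big[\hat R(\gamma)+\sigma^2s(d(\gamma))\big]\Big\}.\tag{2.2}$$

Tolerance zero gives $\hat\beta$.

**THEOREM 1.** *There is an absolute constant $C_0$ with the following property. Under Assumptions 1 and 2 in Section 4 (Gaussian noise and ordered weights), let $\tilde\beta$ have allowance $\rho$ at a level $\alpha\ge\frac12$. Put*

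$$s(k)=\rho(k)+C_0(n_k\log n_k)^{1/2},\qquad n_k=2k+\rho(k)+3.\tag{2.3}$$

*Then, for every $m$ and every $b$,*

$$P(\tilde\beta\le b)\ \ge\ \min\{\alpha,\ P(\hat\beta_s\le b)\}.\tag{2.4}$$

Thus every quantile of $\tilde\beta$ of order at most $\alpha$ is no larger than the corresponding quantile of $\hat\beta_s$. The next theorem shows that $\hat\beta_s$ itself has nearly the allowance $\rho$.

**THEOREM 2.** *Under Assumptions 1 and 2, let $s$ be any tolerance, $m$ any function, $\gamma\in B$ and $u\ge1$.*

(i) *Put $n=d(\gamma)+s(d(\gamma))+3$. With probability at least $1-e^{-u}$, either $\hat\beta_s\le\gamma$ or*

$$R(\hat\beta_s)\le R(\gamma)+\sigma^2s(d(\gamma))+C\sigma^2\big[\{n(u+\log n)\}^{1/2}+u\big],$$

*where $C$ is an absolute constant.*

(ii) *Suppose that $d(\beta)\le\kappa\sum_jW_j(\beta)^2$ for all $\beta$, and put $n=R(\gamma)/\sigma^2+3$. With probability at least $1-e^{-u}$, either $\hat\beta_s\ge\gamma$ or*

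$$R(\hat\beta_s)\le R(\gamma)+C_\kappa\sigma^2\big[\{n(u+\log n)\}^{1/2}+u\big].$$

With the tolerance (2.3), the rule therefore has allowance $\rho(k)+O\{(n_k\log n_k)^{1/2}\}$ at any fixed level below 1. When $\rho(k)/(k\log k)^{1/2}\to\infty$, this is $\{1+o(1)\}\rho(k)$. In this sense the two theorems identify the least probability of undersmoothing that a given allowance permits.

We can also compare $\tilde\beta$ with the unmodified estimate $\hat\beta$. Write $g_j(\beta)=\{1-W_j(\beta)\}^2$.

**THEOREM 3.** *Under the conditions of Theorem 1, let $b<b'$ be points of $B$ with $\delta^2=\sum_j\{g_j(b')-g_j(b)\}^2>0$. Suppose that $p=P(\hat\beta\le b)>0$, and let $D$ satisfy $P\{d(\hat\beta)>D\}\le p/4$. Then, for an absolute constant $C$,*

$$\{-\log P(\tilde\beta<b')\}^{1/2}\le\{\log(4/p)\}^{1/2}+Cs(D)/\delta.$$

REMARK 1. The rule (2.2) is a relative of the one-standard-error rule of Breiman, Friedman, Olshen and Stone (1984) and of the method of Lepski (1990). Theorem 2 is a bound of the kind introduced by Kneip (1994). The new assertion is the extremal property (2.4).

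Its proof uses three familiar devices: change of measure [Bahadur (1960)], exponential tilting toward a convex set [Csiszár (1984)] and random signals as least favorable alternatives [Ingster and Suslina (2003)]. The additional step is to condition the random signal on its energy in blocks of frequencies. This controls the coordinates whose tilted variances are large, at a cost which the tolerance absorbs.

REMARK 2. We have not evaluated $C_0$, and we do not know whether the logarithm in (2.3) is necessary.

## 3. Kernel estimates and examples.

For the circular design $x_t=t/T$, consider the estimate which multiplies the Fourier coefficient at frequency $2\pi j/T$ by $W(\beta j)$, where $W$ is the transfer function of the kernel. We require $W$ to be nonnegative, nonincreasing and integrable. This covers the Gaussian and double exponential kernels and the spline filters $1/(1+u^{2r})$. It does not cover the quartic kernel in Chiu's simulations, whose transfer function oscillates.

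**COROLLARY 1.** *Under Assumptions 1 and 3 in Section 4 (Gaussian noise, a kernel as above and a fine grid), suppose that $\min_\beta R(\beta)=O(T^{1/5})$. The function $m$ may depend on $T$. Fix $0<c<c'$ and put*

$$p_T=P(\hat\beta\le cT^{-1/5}),\qquad\tilde p_T=P(\tilde\beta\le c'T^{-1/5}).$$

*Then $-\log p_T=O(T^{1/5})$, and the following statements hold.*

(i) *If $\tilde\beta$ has allowance $K\{(k+2)\log(k+2)\}^{1/2}$ at level $\frac12$, with $K$ fixed, then*

$$\log\tilde p_T\ge\log p_T-O\{T^{1/10}(\log T)^{1/2}\}.$$

(ii) *Suppose that, for each $\epsilon>0$ and all large $T$, the event $R(\tilde\beta)\le(1+\epsilon)\min R+\epsilon T^{1/5}$ has probability at least $\frac12$ under every regression function. Then*

$$\log\tilde p_T\ge\log p_T-o(T^{1/5}).$$

Suppose that the risk on $\{\beta\le cT^{-1/5}\}$ exceeds its minimum by a fixed multiple of $T^{1/5}$. Theorem 2(ii) then shows that $-\log p_T$ has exact order $T^{1/5}$, the order of Chiu's degrees of freedom. A modified selector may be much more concentrated than $\hat\beta$ in the center of its distribution. If it remains uniformly asymptotically optimal in the sense of (ii), it cannot improve this exponent, apart from an arbitrarily small relative change of the threshold.

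A common remedy for undersmoothing is to inflate the penalty, that is, to minimize $\hat R+c\sigma^2d$ with $c>0$. The following example shows that this can be exponentially worse than using a tolerance.

EXAMPLE. Let the smoothers be the projections on the first $0,1,\ldots,T$ coordinates. Write $y_j$ for the coefficients of $Y/\sigma$. If $(Ey_j)^2=1+c-\epsilon$ for $j\le k$ and the other means vanish, the inflated penalty selects $o(k)$ terms with probability tending to 1. It thus needs an allowance of at least $\{c-o(1)\}k$. By Theorem 2, the tolerance $s(k)=ck$ has allowance $\{c+o(1)\}k$.

Now let $m=0$ and $\psi=\{1+c-\log(2+c)\}/2$. By considering the cyclic shifts of $y_1^2,\ldots,y_k^2$, we see that the inflated penalty selects at least $k$ terms with probability no less than

$$k^{-1}P\{\chi_k^2>(2+c)k\}=e^{-k\psi+o(k)}.$$

The tolerance rule selects at least $k$ terms only if some $l\ge k$ satisfies both

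$$\sum_{j\le l}y_j^2>(2+c)l\qquad\text{and}\qquad\sum_{j=k}^ly_j^2>cl.$$

Chernoff's bound with the weight $a_0=(1+c)/(4+2c)$ gives $e^{-l\psi}$ for this event. Raising the weight on $k\le j\le l$ to a fixed $a_1\in(a_0,\frac12)$ gives $\exp\{-l\psi-(a_1-a_0)cl+C(l-k+1)\}$. Use the second bound for $l\le(1+\epsilon)k$, with $\epsilon$ small, and the first otherwise. For large $k$ the sum is at most $e^{-k\psi'}$, with $\psi'>\psi$.

Finally, the direction of the error matters. Against oversmoothing, no selector is best for all regression functions, even on the exponential scale.

**THEOREM 4.** *Under Assumption 1 with $\sigma=1$, let $B=\{\beta_1<\beta_2\}$, where $\hat m_{\beta_1}=Y$ and $\hat m_{\beta_2}=0$. Suppose that $\sup_mP\{R(\tilde\beta)>\min R+\epsilon T\}\to0$ for each $\epsilon>0$. Then there are functions $m_T$ and selectors $\beta^*$ such that*

$$\sup_mP\{R(\beta^*)>\min R+C(T\log T)^{1/2}\}\to0$$

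*and, under $m_T$, $P(\beta^*=\beta_2)\le e^{-T/20}P(\tilde\beta=\beta_2)$ for large $T$.*

The proof is in the Appendix.

## 4. Assumptions and proofs.

The conditions used above are the following.

ASSUMPTION 1. The $\varepsilon(t)$ are independent $N(0,\sigma^2)$ variables, with $\sigma^2$ known and fixed. The values $m(x_t)$ are unrestricted.

ASSUMPTION 2. The set $B$ is finite. In a fixed orthonormal basis, $\hat m_\beta$ multiplies the $j$th coefficient of $Y$ by $W_j(\beta)\in[0,1]$, $j=1,\ldots,T$. The weight $W_j(\beta)$ is nonincreasing in $j$ and in $\beta$.

ASSUMPTION 3. Assumption 2 holds with the real Fourier basis and $W_j(\beta)=W(\beta\lfloor j/2\rfloor)$. The function $W$ is continuous, nonnegative, nonincreasing and integrable on $[0,\infty)$, and $W(0)=1$. For each $c>0$, the distance from $c$ to the set $T^{1/5}B$ tends to zero.

We take $\sigma=1$. The coefficient vector $y$ then has the law $P_\mu=N(\mu,I)$, where $\mu\in\mathbb R^T$ is arbitrary. Squares of vectors and inequalities between vectors are understood coordinatewise. By Parseval's formula,

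$$\hat R(\beta)-\hat R(\gamma)=\langle g(\beta)-g(\gamma),y^2\rangle-2\{d(\gamma)-d(\beta)\}.\tag{4.1}$$

The same identity holds for $R$, with $\mu^2+1$ in place of $y^2$.

In the lemmas, $C$ and $c$ denote positive absolute constants which may change from line to line. We use the following standard facts [see Boucheron, Lugosi and Massart (2013)]. If $F$ is a 1-Lipschitz function of a standard normal vector, then $\operatorname{var}F\le1$ and, for $u,t>0$,

$$P\{|F-EF|>(2u)^{1/2}\}\le2e^{-u},\qquad P(F\le x+t)\ge\Phi[\Phi^{-1}\{P(F\le x)\}+t].\tag{4.2}$$

Also, two increasing events determined by independent variables are nonnegatively correlated (Harris's inequality).

**LEMMA 1.** *Let $\zeta_j$ be independent normal variables with variances at most 1, and let $v^1\le v^2\le\cdots$ be finitely many vectors with entries in $[0,1]$. Put $F_i=\langle v^i,\zeta^2\rangle^{1/2}$ and $V_i=EF_i^2$. For $u\ge1$, with probability at least $1-e^{-u}$,*

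$$|F_i-V_i^{1/2}|\le C\{u+\log(V_i+2)\}^{1/2}\quad\text{for all }i.$$

PROOF. Each $F_i$ is a 1-Lipschitz function of a standard normal vector, so $|EF_i-V_i^{1/2}|\le1$. For each integer $q\ge1$, consider the indices with $q-1\le V_i<q$. Apply the first bound in (4.2) to the first and last of them, with $u+\log(8q^2)$ in place of $u$. The other $F_i$ in the group lie between these two, and the numbers $V_i^{1/2}$ in the group differ by at most 1. The total exceptional probability is at most $\sum_q4e^{-u}/(8q^2)\le e^{-u}$. □

**LEMMA 2.** *Let $S$ be a sum of squares of independent nondegenerate normal variables. If $ES\le M$ and $M\ge1$, then $P(0<S-ES\le1)\ge c/M$.*

PROOF. The square of a $N(a,v)$ variable has variance $2v^2+4va^2$ and fourth cumulant $48v^4+192v^3a^2$. Hence $Z=S-ES$ satisfies $EZ^4\le15(EZ^2)^2$, and Hölder's inequality gives $(E|Z|)^2\ge EZ^2/15$. Since $EZ_+=EZ_-=E|Z|/2$, the Cauchy–Schwarz inequality shows that $P(S\le ES)\in[\frac1{60},\frac{59}{60}]$.

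The variable $(S/M)^{1/2}$ is a 1-Lipschitz function of a standard normal vector. By the second bound in (4.2), with $t=1/(3M)$, the event

$$0<S^{1/2}-(ES)^{1/2}\le1/(3M^{1/2})$$

has probability at least $c/M$. On this event $0<S-ES\le\frac23+\frac19$. □

The next lemma is the main step. It is an inequality of Neyman–Pearson type for an alternative defined by many quadratic constraints.

**LEMMA 3.** *There is an absolute constant $C_1$ with the following property. Let $v^1\le v^2\le\cdots$ be finitely many vectors in $[0,1]^T$, each with $\sum_j|v^i_{j+1}-v^i_j|\le2$. Let $n\ge3$, $0\le c_i\le n$ and $\eta\ge C_1(n\log n)^{1/2}$. Define*

$$\Theta=\{\zeta:\langle v^i,\zeta^2+1\rangle>c_i\text{ for all }i\},\qquad A=\{y:\langle v^i,y^2\rangle\ge c_i+3\eta\text{ for all }i\}.$$

*Suppose that $\mu\notin\Theta$ and $P_\mu(A)>0$. Let $\phi:\mathbb R^T\to[0,1]$ satisfy $E_\zeta\phi\ge\frac12$ for every $\zeta\in\Theta$ with*

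$$\|\zeta-\mu\|^2\le56(n/\eta+2)\log\{1/P_\mu(A)\}.\tag{4.3}$$

*Then $P_\mu(A)\le n^{-2}E_\mu\phi$.*

PROOF. Put $N=n+2\eta$ and $h=(N\log N)^{1/2}$. Given any absolute constant $K\ge2$, we can choose $C_1$ so large that $\eta\ge Kh$. To see this, treat the cases $\eta\le n$ and $\eta>n$ separately. The constants $C$ below do not depend on $K$.

*Step 1. The tilted law.* For multipliers $\nu_i\ge0$, put $a=\sum_i\nu_iv^i$ and $\Lambda(a)=\log E_\mu\exp\langle a,y^2\rangle$. Maximize

$$\sum_i\nu_i(c_i+2\eta)-\Lambda(a)$$

over the multipliers for which every $a_j<\frac12$. No $v^i$ vanishes, because $A$ is nonempty, so this domain is bounded. The objective tends to $-\infty$ as some $a_j\uparrow\frac12$. Hence a maximum $H\ge0$ is attained. Fix a maximizer and put $\nu=\sum_i\nu_i$.

Let $Q$ have density $\exp\{\langle a,y^2\rangle-\Lambda(a)\}$ with respect to $P_\mu$. Under $Q$ the $y_j$ are independent $N(f_j\mu_j,f_j)$ variables, where $f_j=(1-2a_j)^{-1}\ge1$. Put

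$$z_j=E_Qy_j^2=f_j^2\mu_j^2+f_j,\qquad U_i=\langle v^i,z\rangle.$$

The first order conditions give $U_i\ge c_i+2\eta$, with equality when $\nu_i>0$. It follows that $\langle a,z\rangle=\sum_i\nu_i(c_i+2\eta)$, and so

$$dQ/dP_\mu=\exp\{H+\langle a,y^2-z\rangle\},\qquad P_\mu(A)\le e^{-H-\nu\eta}.\tag{4.4}$$

Since $a_j\le\nu$, we also have

$$\langle a,z\rangle\le\nu N,\qquad\langle a^2,z\rangle\le\nu^2N.\tag{4.5}$$

Next, $z_j-\mu_j^2-1\le2(1-f_j^{-1})z_j=4a_jz_j$. Because $\mu\notin\Theta$, some $i$ has $\langle v^i,\mu^2+1\rangle\le c_i$, and for this $i$ we get $U_i-c_i\le4\nu U_i$. Thus $\nu\ge\eta/(2N)$, which implies

$$\nu h\ge\log N.\tag{4.6}$$

*Step 2. A random signal.* Let $\zeta_j$ be independent $N(f_j\mu_j,f_j-1)$ variables, and let $y=\zeta+\xi$, where $\xi$ is an independent standard normal vector. Then $y$ has the law $Q$.

Let $L=\{j:f_j\ge2\}$. On $L$ we have $a_j\ge\frac14$, so (4.5) gives $\sum_Lz_j\le4\nu N$. Divide $L$ into blocks by going through it in increasing order. Start a new block whenever the next index would raise the sum of the $z_j$ in the current block above $h$.

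Write $M_J=\sum_Jz_j$ for a block $J$. Every block is a singleton or has $M_J\le h$, and two successive blocks have total greater than $h$. The number $r$ of blocks is therefore at most $8\nu N/h+1$. By (4.6),

$$r\log N\le9\nu h.\tag{4.7}$$

Put $\Delta_j=\zeta_j^2+1-z_j$, which has mean zero. Let $\mathcal E$ be the event that $0<\sum_J\Delta_j\le1$ for every block $J$. The blocks are independent, so Lemma 2 and (4.7) give

$$-\log P(\mathcal E)\le\sum_J\log(M_J/c)\le r\log(h/c)+\sum_JM_J/h\le C\nu h.\tag{4.8}$$

Let $P'$ be the joint law of $(\zeta,y)$ given $\mathcal E$. The conditioning does not affect $\xi$ or the coordinates outside $L$.

On $\mathcal E$ we have $\sum_J\zeta_j^2\le M_J$ and $\sum_J|\Delta_j|\le2M_J$. In a weighted sum of the $\Delta_j$ over a block, replace each weight by the first weight in the block. The error is at most $2h$ times the variation of the weights within the block. The total variations of $v^i$ and $a$ are at most $2$ and $2\nu$. Hence, on $\mathcal E$,

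$$\sum_Lv^i_j\Delta_j\ge-4h\quad\text{for all }i,\qquad\sum_La_j\Delta_j\le r/2+4\nu h.\tag{4.9}$$

*Step 3. The signal belongs to the alternative.* Outside $L$ the variances of the $\zeta_j$ are less than 1. Apply Lemma 1 to these coordinates with $u=3$, and use (4.9). With $P'$-probability at least $0.95$,

$$\langle v^i,\zeta^2+1\rangle\ge U_i-C(U_i\log U_i)^{1/2}-4h\quad\text{for all }i.$$

If $U_i\le2N$, the subtracted terms total at most $Ch$, which is less than $2\eta\le U_i-c_i$ for large $K$. If $U_i>2N$, they total at most $C(U_i\log U_i)^{1/2}$. This is less than $U_i/2<U_i-c_i$ for large $K$, since $U_i\ge2\eta\ge2K$. So $\zeta\in\Theta$ on this event.

For $j\notin L$ we have

$$E(\zeta_j-\mu_j)^2=4a_j^2f_j^2\mu_j^2+2a_jf_j\le2a_jz_j.$$

By (4.5) and Markov's inequality, these coordinates contribute at most $40\nu N$ to $\|\zeta-\mu\|^2$, with probability at least $0.95$. On $\mathcal E$ the coordinates in $L$ contribute at most $4\sum_Lz_j\le16\nu N$. By (4.4), $56\nu N$ does not exceed the right side of (4.3).

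Thus $\zeta$ lies in $\Theta$ and satisfies (4.3) with $P'$-probability at least $0.9$. Consequently $E'\phi(y)\ge0.45$.

*Step 4. Change of measure.* Write $\langle a,y^2-z\rangle=\sum_La_j\Delta_j+Z_1+Z_2$, where

$$Z_1=\sum_{j\notin L}a_j(y_j^2-z_j),\qquad Z_2=\sum_La_j(y_j^2-\zeta_j^2-1).$$

Under $P'$ these two sums are independent and centered. By (4.5), the variance of $Z_1$ is at most $8\langle a^2,z\rangle\le8\nu^2N$. Given $\zeta$, the variance of $Z_2$ is

$$\sum_La_j^2(2+4\zeta_j^2)\le\frac{5\nu}2\sum_Lz_j\le10\nu^2N.$$

By Chebyshev's inequality, $Z_1+Z_2\le10\nu N^{1/2}$ with $P'$-probability at least $0.8$. In view of (4.7) and (4.9), the set $G=\{y:\langle a,y^2-z\rangle\le C\nu h\}$ therefore has $P'(G)\ge0.8$. Using Step 3, (4.8) and (4.4), we obtain

$$\tfrac14\le E'(\phi1_G)\le P(\mathcal E)^{-1}E_Q(\phi1_G)\le e^{H+C\nu h}E_\mu\phi.$$

Together with (4.4), this gives $P_\mu(A)\le4e^{-(K-C)\nu h}E_\mu\phi$. For $K\ge C+4$, (4.6) bounds the factor by $4N^{-4}\le n^{-2}$. □

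PROOF OF THEOREM 1. Take $C_0=3C_1+2$ and $\eta_k=C_1(n_k\log n_k)^{1/2}$, so that $s(k)\ge\rho(k)+3\eta_k+2$. We may assume that $\min B\le b<\max B$.

For each $k$ such that some $\gamma\le b$ has $\lceil d(\gamma)\rceil=k$, let $\gamma_k$ be the smallest such bandwidth. Writing $R_\zeta$ for the risk under the mean $\zeta$, define

$$A_k=\{y:\hat R(\beta)-\hat R(\gamma_k)\ge\rho(k)+3\eta_k\text{ for all }\beta>b\},$$

$$\Theta_k=\{\zeta:R_\zeta(\beta)-R_\zeta(\gamma_k)>\rho(k)\text{ for all }\beta>b\}.$$

Suppose that $\hat\beta_s\le b$, and let $\gamma$ attain the minimum in (2.2). Then $\gamma\le\hat\beta_s\le b$, and $\hat R(\beta)-\hat R(\gamma)>s(k)$ for all $\beta>b$, where $k=\lceil d(\gamma)\rceil$. By (4.1), $\hat R(\gamma_k)\le\hat R(\gamma)+2$. Therefore

$$\{\hat\beta_s\le b\}\subset\bigcup_kA_k.\tag{4.10}$$

Let $\phi(y)=P(\tilde\beta\le b\mid y)$. Condition (2.1), applied at $\gamma_k$, gives $E_\zeta\phi\ge\alpha$ for all $\zeta\in\Theta_k$. If $\mu$ belongs to some $\Theta_k$, this proves (2.4).

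Otherwise, apply Lemma 3 to each $A_k$ of positive probability. The constraints are indexed by $\beta>b$, with

$$v^\beta=g(\beta)-g(\gamma_k),\qquad c_\beta=\rho(k)+2\{d(\gamma_k)-d(\beta)\}\in[0,n_k].$$

The vectors $v^\beta$ lie in $[0,1]^T$ and increase with $\beta$. Each is a difference of two monotone sequences in $[0,1]$, so its variation is at most 2. The lemma and (4.10) yield

$$P(\hat\beta_s\le b)\le\sum_{k\ge0}(2k+3)^{-2}E_\mu\phi\le P(\tilde\beta\le b).\qquad\square$$

PROOF OF THEOREM 2. For (i), apply Lemma 1 to $y$ and the vectors $g(\beta)-g(\gamma)$, $\beta>\gamma$. Suppose that its event occurs and that $\beta=\hat\beta_s>\gamma$. Let $F$ and $V$ be the corresponding quantities, and let $w=C\{u+\log(V+2)\}^{1/2}$ be the bound in that lemma.

By (2.2) and (4.1), $F^2\le2n$. The inequality $V^{1/2}\le F+w$ then gives $V\le C(n+u)$, so $w^2\le C(u+\log n)$. Part (i) follows from

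$$R(\beta)-R(\gamma)=\hat R(\beta)-\hat R(\gamma)+V-F^2\le s(d(\gamma))+2wF+w^2.$$

For (ii), use the vectors $g(\gamma)-g(\beta)$, $\beta<\gamma$. If $\beta=\hat\beta_s<\gamma$, then $\beta$ satisfies the inequality in (2.2) and $\gamma$ does not. Hence $\hat R(\beta)<\hat R(\gamma)$, and

$$R(\beta)-R(\gamma)\le F^2-V\le2wV^{1/2}+w^2.$$

We may suppose that the left side is positive. Then $V\le2d(\beta)\le2\kappa R(\beta)$. The last display first gives $R(\beta)\le C_\kappa(n+u)$. Substituting this bound into its right side proves (ii). □

The last lemma measures the effect of the tolerance on the lower tail.

**LEMMA 4.** *Under Assumptions 1 and 2, let $b,b',\delta,p$ and $D$ be as in Theorem 3. For any tolerance $s$,*

$$\{-\log P(\hat\beta_s<b')\}^{1/2}\le\{\log(4/p)\}^{1/2}+Cs(D)/\delta.$$

PROOF. Put $v=g(b')-g(b)$. Since $P(|y_j|\le\frac14)\le0.2$, Markov's inequality shows that

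$$\sum_jv_j^2\,1\{|y_j|>\tfrac14\}\ge0.6\,\delta^2$$

with probability at least $\frac12$. This event is increasing in $y^2$, and by (4.1) so is $\{\hat\beta\le b\}$. Let $\mathcal E$ be the intersection of these two events with $\{d(\hat\beta)\le D\}$. Harris's inequality gives $P(\mathcal E)\ge p/4$. On $\mathcal E$ we have $\sum_jv_j^2y_j\tanh y_j\ge\delta^2/30$.

Put $t=15s(D)/\delta^2$ and define a bijection $\Psi$ by $\Psi(y)_j=y_j+tv_j\tanh y_j$. Take $y\in\mathcal E$, $\gamma=\hat\beta(y)$ and $\beta\ge b'$. The difference $\hat R(\beta)-\hat R(\gamma)$ is positive at $y$. Since $g(\beta)-g(\gamma)\ge v$, replacing $y$ by $\Psi(y)$ increases it by at least $2t\delta^2/30=s(D)$. Hence $\hat\beta_s<b'$ on $\Psi(\mathcal E)$.

A change of variables, with $\log(1+x)\ge x-x^2/2$ for $x\ge0$, gives

$$P\{\Psi(\mathcal E)\}\ge E\{1_{\mathcal E}\exp(-tZ-t^2\delta^2)\},\qquad Z=\sum_jv_j\{(y_j-\mu_j)\tanh y_j-\operatorname{sech}^2y_j\}.$$

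The terms in braces are independent and bounded in absolute value by $|y_j-\mu_j|+1$. They have mean zero by integration by parts. Thus $Ee^{\lambda Z}\le\exp(C\lambda^2\delta^2)$ for all $\lambda$.

Put $\ell=\log(4/p)$. Jensen's inequality and optimization over $\lambda$ give $E(Z\mid\mathcal E)\le C\delta\ell^{1/2}$. A second use of Jensen's inequality gives

$$-\log P\{\Psi(\mathcal E)\}\le\ell+Ct\delta\ell^{1/2}+t^2\delta^2\le(\ell^{1/2}+Ct\delta)^2.\qquad\square$$

Theorem 3 follows from Lemma 4 and Theorem 1, applied at the grid point preceding $b'$, because $\alpha\ge p/4$.

PROOF OF COROLLARY 1. Put $\tau=T^{1/5}$. Constants may now depend on $W$, $c$, $c'$ and the bound on $\min R/\tau$. Both $d(\beta)$ and $\sum_jW_j(\beta)^2$ have exact order $\min(T,1+\beta^{-1})$, so the condition of Theorem 2(ii) holds. Taking $s=0$ and a risk minimizer for $\gamma$, we get

$$P\{d(\hat\beta)>C(\tau+u)\}\le e^{-u},\qquad u\ge1.\tag{4.11}$$

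Let $b_0$, $b$ and $b'$ be the largest grid points not exceeding $c/(2\tau)$, $c/\tau$ and $c'/\tau$. The function $\{1-W(c'x)\}^2-\{1-W(cx)\}^2$ is continuous and nonnegative. It is not identically zero, for otherwise $W\equiv1$. Hence $g_j(b')-g_j(b)$ is bounded away from zero on a set of indices whose size has exact order $\tau$. In particular, $\delta^2$ is at least a positive multiple of $\tau$.

The same argument gives such a set of indices for $g_j(b)-g_j(b_0)$. With probability at least $e^{-C\tau}$, every $|y_j|$ in that set exceeds a large constant. Since $d(b_0)=O(\tau)$, (4.1) then forces $\hat\beta\le b$. So $-\log p_T=O(\tau)$. By (4.11) we may take $D=O(\tau)$ in Theorem 3, and squaring its conclusion proves (i).

For (ii), fix $\epsilon\in(0,1)$ and use the constant tolerance $s=\epsilon\tau$. By Lemma 4, for large $T$,

$$q=P(\hat\beta_s<b')\ge p_Te^{-C\epsilon\tau},$$

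where $C$ does not depend on $\epsilon$. By (4.11), there is a constant $K_1$ with $P\{d(\hat\beta)>K_1\tau\}\le q/2$.

Form the sets $A_k$ and $\Theta_k$ of the proof of Theorem 1 at the grid point preceding $b'$, now with $\rho\equiv\epsilon\tau/2$ and $\eta_k\equiv\epsilon\tau/8$. For a constant tolerance, the minimum in (2.2) is attained at $\hat\beta$. The argument for (4.10) therefore gives some $k\le K_1\tau+1$ with

$$P(A_k)\ge q/(2K_1\tau+4).$$

For this $k$ and large $T$, the condition on $\eta$ in Lemma 3 holds, and the right side of (4.3) is $O(\tau)$. Every $\zeta$ satisfying (4.3) has

$$\min R_\zeta\le2\min R_\mu+2\|\zeta-\mu\|^2=O(\tau).$$

The hypothesis of (ii), used with a sufficiently small constant, now gives $P_\zeta\{R_\zeta(\tilde\beta)\le\min R_\zeta+\epsilon\tau/2\}\ge\frac12$. When $\zeta\in\Theta_k$, this event implies $\tilde\beta<b'$.

We conclude that $\tilde p_T\ge\frac12$ if $\mu\in\Theta_k$, and that $\tilde p_T\ge P(A_k)$ otherwise, by Lemma 3. In either case $\log\tilde p_T\ge\log p_T-C\epsilon\tau-O(\log\tau)$. Since $\epsilon$ is arbitrary, (ii) follows. □

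## APPENDIX

**The upper tail.** We prove Theorem 4. The two risks are $T$ and $\|\mu\|^2$. Let $Q_t$ be the law of $y$ when $\mu$ is uniform on the sphere $\|\mu\|^2=tT$.

Under $Q_{0.95}$, the probability that $\tilde\beta=\beta_2$ tends to 1, while that of the ball $\{\|y\|^2\le1.9T\}$ tends to 0. The ratio $dQ_4/dQ_{0.95}$ is an increasing function of $\|y\|$, by the monotone likelihood ratio of the noncentral chi-squared family. The Neyman–Pearson lemma therefore gives

$$Q_4(\tilde\beta=\beta_2)\ge Q_4(\|y\|^2\le1.9T)$$

for large $T$. Hence some $\mu_T$ with $\|\mu_T\|^2=4T$ satisfies

$$P_{\mu_T}(\tilde\beta=\beta_2)\ge P_{\mu_T}(\|y\|^2\le1.9T).$$

The law $N(0.57\mu_T,\,0.57I)$ gives the ball probability tending to 1. Its Kullback–Leibler divergence from $P_{\mu_T}$ is

$$\tfrac T2\{4(0.43)^2-0.43-\log0.57\}<0.436\,T.$$

It follows that $P_{\mu_T}(\tilde\beta=\beta_2)\ge e^{-0.44T}$ for large $T$.

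Now let $\beta^*=\beta_2$ if $\hat\beta=\beta_2$ and $\langle y,\mu_T\rangle/\|\mu_T\|\le T^{1/2}+\log T$, and let $\beta^*=\beta_1$ otherwise. Uniformly over $\|\mu\|^2\le T$, the second condition holds with probability tending to 1. For $\|\mu\|^2>T$ we always have $R(\beta^*)\le R(\hat\beta)$. Theorem 2, with $s=0$ and $u=\log T$, thus gives the stated oracle inequality for $\beta^*$. Finally,

$$P_{\mu_T}(\beta^*=\beta_2)\le\Phi(-T^{1/2}+\log T)=e^{-T/2+o(T)}.\qquad\square$$
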